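\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,times}

\DeclareMathOperator*{\E}{\rm E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\HS}{{\rm HS}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\one}{{\bf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Square-Root Law for Efficient\\ Coupled Nonlinear Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
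In coupled nonlinear dimensionality reduction, a learner chooses a combination of $p$ base kernels and predicts from its $r$ leading principal components. Suppose these components carry a fraction $1/d$ of the variance. Exhaustive search then learns from about $p$ labels. Multiple kernel learning is efficient, but it ignores the projection and needs about $d$. We determine what polynomial time can achieve. For every fixed $r$, we give an algorithm that learns a regression function in the unknown principal subspace from $\wt O(\min\{d,\sqrt{pd}+p^{r/2}\})$ labels. It works for arbitrary base kernels, tolerates misspecification, and depends only polynomially on the inverse relative eigengap. Its central step maximizes kernel alignment under Ky Fan norm constraints. Under the noisy XOR assumption, we prove that this number of labels has the optimal exponent for every rank and every polynomial relation between $p$ and $d$. We also show, unconditionally, that kernel methods with a label-independent kernel and multiple kernel learning both need $\Omega(d)$ labels. When the responses span the principal subspace, one semidefinite program finds kernel weights that recover it, in any rank.
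\end{abstract}

\section{Introduction}

Isomap, locally linear embedding and Laplacian eigenmaps can all be viewed as kernel PCA with a suitable kernel \citep{ham}. The kernel decides which directions survive, and one chosen without the labels may discard those needed for prediction. It is therefore natural to fit the reduction and the predictor together, and experiments support doing so \citep{fukumizu,lin,gonen}.

\citet{mohri} formalized this idea as \emph{coupled nonlinear dimensionality reduction}. The learner selects weights $\mu$ for base kernels $K_1,\dots,K_p$, computes a rank-$r$ projection from unlabeled data, and fits a linear predictor on the projected features. They bounded the Rademacher complexity of a version of this class in terms of a Ky Fan norm and an eigengap. Their training problem is not convex, and they left its relaxation open. The question behind the scenario thus remains: can an efficient algorithm profit from coupling, and by how much?

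There are two benchmarks. Suppose the regression function lies in the top-$r$ eigenspace of an unknown $K_\mu=\sum_k\mu_kK_k$, and that this eigenspace carries a fraction $1/d$ of the trace. A search over $\mu$ needs about $p$ labels and takes time exponential in $p$. Multiple kernel learning \citep{lanckriet,cortes10} is efficient, but it makes no use of the projection and needs about $d$ labels. We show that, for each fixed $r$, the number of labels needed in polynomial time is
\begin{equation}
\label{eq:law}
m^\star(p,d,r)=\min\big\{d,\ \sqrt{pd}+p^{r/2}\big\}.
\end{equation}
Theorem~\ref{th:upper} attains $m^\star$ up to a factor polynomial in $\log p$, the inverse accuracy and the inverse relative eigengap. Theorem~\ref{th:lower} shows that $(m^\star)^{1-\eta}$ labels do not suffice for any $\eta>0$, provided noisy XOR is hard. In particular, for $d\ge\max\{p,p^{r-1}\}$ the answer is the geometric mean of the two benchmarks.

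The saving is possible because an eigenvector is characterized by a quadratic form. The alignments $\ip{f}{K_kf}$ of a function $f$ with all $p$ kernels can be estimated from about $\sqrt{pd}$ labels, long before a kernel method can estimate $f$. Once they point to a good kernel, the unlabeled data supply its eigenvectors. For $r>1$ a single response reveals only one direction of the eigenspace. We then also use the fact that a polynomial of degree $r$ in $K_\mu$ annihilates $f$, which leads to the term $p^{r/2}$.

For a fixed kernel, regression on principal components was analyzed by \citet{mosci} and \citet{dhillon}. \citet{bach} and \citet{lajugie} learn similarities for spectral clustering from fully labeled data sets, the latter by a convex method. \citet{balcan} tune a graph across many problem instances. We have one data set, of which a vanishing fraction is labeled. Kernel alignment is due to \citet{cristianini} and was developed by \citet{cortes12}. \citet{dicker} and \citet{kong} showed that the explained variance of a linear model can be estimated from $\sqrt d$ examples, too few to learn the model. Here such estimates are used to learn. The exponent $r/2$ is familiar from refutation and tensor completion, and our treatment of odd $r$ adapts the pairing argument used there \citep{coja,barak,abascal} to products of arbitrary noncommuting operators. Our iteration uses the potential argument behind multicalibration \citep{hebert}. The use of random constraint satisfaction to bound the sample size of efficient learners follows \citet{daniely}.

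Section~\ref{sec:scenario} defines the problem. Section~\ref{sec:upper} gives the learning procedure and its guarantee, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:discussion} separates coupled from uncoupled methods and examines our assumptions. Section~\ref{sec:algorithm} gives a single convex program that returns kernel weights.

\section{Learning scenario}
\label{sec:scenario}

The learner is given an unlabeled pool $U$ of $n$ points and $p\ge2$ positive semidefinite kernels $K_1,\dots,K_p$ on $U$. Labeled examples $(x,y)$ are independent, with $x$ uniform on $U$ and $y\in[-1,1]$. The goal is to estimate $f(x)=\E[y\mid x]$. Proposition~\ref{prop:population} extends the result to points drawn from an unknown distribution.

Functions on $U$ carry the inner product $\ip gh=\frac1n\sum_xg(x)h(x)$ and its norm $\|\cdot\|$. Thus $\|g-f\|^2$ is the excess squared loss of $g$. For binary labels, $\|g-f\|$ also bounds the excess classification error of $\sign g$. A kernel acts by $(Kg)(x)=\frac1n\sum_{x'}K(x,x')g(x')$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, and $A_+$ the positive part. A contraction is an operator of norm at most one. We write $|\cdot|$ for the Euclidean norm of a coefficient vector and $\Pi_V$ for the orthogonal projection onto $V$.

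For $\mu\ge0$ let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_\mu$, and let $\|K_\mu\|_{(r)}=\lambda_1+\dots+\lambda_r$ be its Ky Fan $r$-norm. Let $E_\mu$ be the span of its top $r$ eigenfunctions. This is the space of linear predictors on the rank-$r$ kernel PCA features.

\paragraph{Definition 1. Admissible weights.}
A vector $\mu\ge0$ with $K_\mu\ne0$ is \emph{$(d,\kappa)$-admissible} if
\[
\tr K_\mu\le d\,\|K_\mu\|_{(r)}
\qquad\text{and}\qquad
\|K_\mu\|_{(r)}\le\kappa\,(\lambda_r-\lambda_{r+1}).
\]

The learner knows $r$, $d$ and $\kappa$. Necessarily $\kappa\ge r$, and we may assume $d\le n$. The conditions concern only the one combination with which we compete. Nothing is assumed about other combinations or about the base kernels.

We use kernel PCA of $K_\mu$ itself. \citet{mohri} work with the sum of the covariance operators of linearly independent base kernels, which omits the cross-covariances. Their eigenfunctions are those of the individual kernels, so their hypotheses lie in a known space of dimension at most $pr$. In our setting the eigenfunctions move with $\mu$, and the spaces $E_\mu$ may together span $\Omega(n)$ dimensions.

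Without a limit on time, $O((p+r)\log(\kappa/\epsilon)/\epsilon^2)$ labels suffice for excess loss $\epsilon$. Indeed, the admissible kernels of norm one lie in the unit ball of a normed space of dimension at most $p$. By the Davis--Kahan theorem, an $O(\epsilon/\kappa)$-net of them gives an $O(\epsilon)$-net of the projections. It remains to discretize the $r$ coefficients and minimize the empirical loss of the clipped predictors.

As is customary, we treat semidefinite and log-determinant programs as solvable in polynomial time and suppress numerical precision. The letter $C$ denotes absolute constants.

\section{Generalization bound}
\label{sec:upper}

We first bound the error of any predictor by two statistics of its residual. We then show how to make both small. The proofs of two general-purpose lemmas are in the appendix. We search over the convex set
\[
\cB=\big\{B=K_\nu\colon\ \nu\ge0,\quad \tr B\le2\kappa d,\quad \tr(B-I)_+\le2\kappa\big\}.
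\]
The last condition is the family of Ky Fan constraints $\|B\|_{(j)}\le j+2\kappa$, $j\ge1$. Every $B\in\cB$ satisfies $\|B\|\le3\kappa$ and $\|B\|_\HS^2\le\|B\|\tr B\le6\kappa^2d$.

\begin{lemma}
\label{lem:certificate}
Let $\mu$ be admissible and $B_*=2K_\mu/(\lambda_r+\lambda_{r+1})$. Then $B_*\in\cB$. Moreover, there are contractions $A_1,\dots,A_r\in\spn(I,K_1,\dots,K_p)$ such that, for every function $g$ and $e=f-g$,
\[
\|e\|^2\le4\kappa^r\dist(f,E_\mu)^2+2\kappa\ip{e}{(B_*-I)e}+8\kappa^{r+1}\,|\ip{e}{A_1\cdots A_rg}|.
\]
\end{lemma}

\begin{proof}
The eigenvalues $b_i$ of $B_*$ satisfy
\begin{equation}
\label{eq:b}
b_{r+1}<1,\qquad 1+\tfrac1{2\kappa}\le b_r\le2,\qquad b_1+\dots+b_r\le2\kappa .
\end{equation}
Also $\tr B_*\le2\kappa d$, so $B_*\in\cB$. Define
\[
Q=(b_rI-B_*)\prod_{i<r}\frac{b_iI-B_*}{b_i-b_{r+1}} .
\]
The first factor has norm at most $2\kappa$ and each of the others has norm at most $\kappa$. Hence $Q=2\kappa^rA_1\cdots A_r$ with contractions $A_i$ of the stated form.

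The operator $Q$ vanishes on $E_\mu$. On an eigenfunction of $B_*$ with eigenvalue $t\le b_{r+1}$, its eigenvalue lies between $b_r-t$ and $2\kappa^{r-1}$. Therefore $Q\succeq0$, $B_*+Q\succeq b_rI$, and $\ip f{Qf}\le2\kappa^{r-1}\dist(f,E_\mu)^2$. It follows that
\[
\tfrac1{2\kappa}\|e\|^2\le\ip e{(B_*-I)e}+\ip e{Qe}.
\]
Finally, $\ip e{Qe}=\ip e{Qf}-\ip e{Qg}\le\frac12\ip e{Qe}+\frac12\ip f{Qf}+|\ip e{Qg}|$. Thus $\ip e{Qe}\le\ip f{Qf}+2|\ip e{Qg}|$, and the claim follows.
\end{proof}

Labels will be used in fresh batches of size $m$. For $g\in[-1,1]^U$, the \emph{batch estimate} $\h e$ of $e=f-g$ is the function defined by $\ip{\h e}{h}=\frac1m\sum_i(y_i-g(x_i))h(x_i)$ for all $h$. It is unbiased. For any $h$ and any operator $A$ fixed before the batch is drawn,
\begin{equation}
\label{eq:variance}
\E\ip{\h e-e}{h}^2\le\frac{4\|h\|^2}m,
\qquad
\E\|A(\h e-e)\|^2\le\frac{4\|A\|_\HS^2}m .
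\end{equation}
The second inequality follows from the first by summing over an orthonormal basis. The next lemma is the source of the term $\sqrt{pd}$.

\begin{lemma}
\label{lem:alignment}
If $\h e$ and $\h e'$ are estimates of residuals $e$ and $e'$ from independent batches, then
\[
\E\sup_{B\in\cB}\big|\ip{\h e}{B\h e'}-\ip e{Be'}\big|\le24\kappa\sqrt{\frac pm}+10\kappa\frac{\sqrt{pd}}m .
\]
\end{lemma}

\begin{proof}
Put $\xi=\h e-e$ and $\xi'=\h e'-e'$. The difference equals $\ip\xi{Be'}+\ip{Be}{\xi'}+\ip\xi{B\xi'}$. The function $Be'$ has norm at most $6\kappa$ and lies in $V=\spn(K_1e',\dots,K_pe')$. So the first term is at most $6\kappa\|\Pi_V\xi\|$ in absolute value, which has mean at most $12\kappa\sqrt{p/m}$. The second term is treated in the same way.

For the third, let $(B_j)$ be a Hilbert--Schmidt orthonormal basis of $\spn(K_1,\dots,K_p)$. Then $\ip\xi{B\xi'}^2\le6\kappa^2d\sum_j\ip\xi{B_j\xi'}^2$. Two applications of \eqref{eq:variance} give $\E\ip\xi{B_j\xi'}^2\le16/m^2$.
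\end{proof}

The last term of Lemma~\ref{lem:certificate} involves a function in the span of about $p^r$ known functions. Regression on all of them would cost $p^r$ labels. To reach $p^{r/2}$ we need well-conditioned coordinates for a space of operators, and a confidence set for bilinear families of test functions.

\begin{lemma}
\label{lem:basis}
For any $N$-dimensional space of operators one can compute a basis $G_1,\dots,G_N$ with two properties. Every contraction in the space equals $\sum_ic_iG_i$ with $|c|^2\le5N$. For all functions $v,v_1,\dots,v_N$,
\begin{equation}
\label{eq:basis}
\sum_i\|G_iv\|^2\le\|v\|^2,
\qquad
\Big\|\sum_iG_iv_i\Big\|^2\le\sum_i\|v_i\|^2 .
\end{equation}
\end{lemma}

Let $M$ be a known function from $U$ to $q_1\times q_2$ matrices. Call a function \emph{$(M,\sigma)$-tame} if it has the form $x\mapsto w^\top M(x)w'$ with
\[
|w|\le1,\qquad|w'|\le1,\qquad \E_x|M(x)^\top w|^2\le\sigma^2,\qquad\E_x|M(x)w'|^2\le\sigma^2 .
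\]

\begin{lemma}
\label{lem:confidence}
Let $\sigma>0$, $\beta\in(0,1)$ and $L\ge\max\{1,\log(q_1+q_2)\}$. From one batch one can construct a set of functions $\cC(M,\sigma)$, given by one linear matrix inequality, that contains $f$ with probability at least $1-\beta$. Any $g_1,g_2\in\cC(M,\sigma)$ and any $(M,\sigma)$-tame $h$ satisfy
\[
|\ip{g_1-g_2}{h}|\le\frac{16\sigma L}{\beta\sqrt m}.
\]
\end{lemma}

\paragraph{The procedure.}
Let $\cW_j$ be the span of all products of at most $j$ base kernels, including the identity. Its dimension is at most $2p^j$. Put $b=\max\{1,\lfloor r/2\rfloor\}$ and write $r=a+a'+b$ with integers $0\le a,a'\le b$. Let $(G_i)_{i\le N}$ and $(H_j)_{j\le N'}$ be the bases of $\cW_a$ and $\cW_{a'}$ given by Lemma~\ref{lem:basis}. For parameters $\zeta,\beta\in(0,1)$, set
\[
D=2p^b,\qquad L=\log(8p^r),\qquad s=\frac{38L}\beta\sqrt{\frac Dm}.
\]
Note that $N,N'\le D$ and $NN'D\le8p^r$. Start from $g=0$ and repeat the following round, in which $e=f-g$.

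\begin{enumerate}
\item Form estimates $\h e_1,\h e_2$ of $e$ from two batches. Let $\h B$ maximize the alignment $\ip{\h e_1}{B\h e_2}$ over $\cB$, and put $T=(\h B-I)_+^{1/2}$.

\item Let $(z_k)$ be an orthonormal basis of $Z=\cW_bg$, a space of dimension at most $D$. Put $u_{ijk}=G_iH_jz_k$ and define the matrix-valued functions
\[
(M_1)_{i,(j,k)}=\sqrt{5N}\,u_{ijk},\qquad(M_2)_{j,(i,k)}=\sqrt{5N'}\,u_{ijk}.
\]
Use a third batch to form an estimate $\h e_3$ of $e$ and the two confidence sets below. Let $g'$ be the projection of $g$ onto
\[
[-1,1]^U\cap\Big\{v\colon\|T(v-g-\h e_3)\|^2\le\frac{8\kappa}{\beta m}\Big\}\cap\cC(M_1,\sqrt{5D})\cap\cC(M_2,\sqrt{5D}).
\]

\item Form an estimate $\h e'$ of $e'=f-g'$ from a fourth batch, and define
\[
(M_3)_{(i,j),(i',j')}=25NN'\sum_k\ip{\h e'}{u_{i'jk}}\,u_{ij'k}.
\]
Using a fifth batch, let $g''$ be the projection of $g'$ onto $[-1,1]^U\cap\cC(M_3,5s\sqrt{NN'})$.

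\item If $\|g'-g\|\le\zeta$ and $\|g''-g'\|\le\zeta$, stop and return $g$. Otherwise replace $g$ by $g''$.
\end{enumerate}

If $Z=\{0\}$, the sets $\cC$ impose no constraint. The procedure returns $0$ if an intersection is empty or if it has not stopped after $\lceil\zeta^{-2}\rceil$ rounds. The exchange of $j$ and $j'$ between the two factors of $M_3$ is the pairing device for odd $r$. Step 2 prepares the residual so that this device works for arbitrary kernels.

\begin{lemma}
\label{lem:round}
Fix an admissible $\mu$, and let $m\ge C\big(\frac{\kappa L}{\beta\zeta}\big)^2(\sqrt{pd}+p+p^{r/2})$. Conditionally on earlier rounds, the following hold with probability at least $1-8\beta$.
\begin{enumerate}
\item[(i)] $\|f-g''\|^2\le\|f-g\|^2-\|g'-g\|^2-\|g''-g'\|^2$.
\item[(ii)] If the procedure stops, then $\ip e{(B_*-I)e}\le5\kappa\zeta$.
\item[(iii)] If the procedure stops, then $|\ip e{A_1\cdots A_rg}|\le3\sqrt\zeta$.
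\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|T\|^2\le\|T\|_\HS^2\le2\kappa$. By \eqref{eq:variance}, Markov's inequality and Lemma~\ref{lem:confidence}, the function $f$ lies in all four random sets except with probability $4\beta$. Assume that it does. Then (i) is the Pythagorean inequality for projections onto convex sets, applied twice.

(ii) Except with probability $\beta$, the supremum in Lemma~\ref{lem:alignment} for $\h e_1,\h e_2$ is at most $\zeta/4$. The choice of $\h B$ then gives
\[
\ip e{(B_*-I)e}\le\ip e{(\h B-I)e}+\zeta/2\le\|Te\|^2+\zeta/2 .
\]
Both $f$ and $g'$ satisfy the constraint involving $T$. Hence
\[
\|Te\|^2\le2\|T(f-g')\|^2+2\|T(g'-g)\|^2\le\frac{64\kappa}{\beta m}+4\kappa\zeta^2\le\frac\zeta2+4\kappa\zeta^2 .
\]

(iii) Write $A_1\cdots A_rg=GHz$. Here $G=\sum_ic_iG_i\in\cW_a$ and $H=\sum_jc'_jH_j\in\cW_{a'}$ are contractions, and $z\in Z$ has $\|z\|\le1$. We first show that, except with probability $2\beta$,
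\begin{equation}
\label{eq:small}
\sum_{j,k}\ip{\h e'}{GH_jz_k}^2\le s^2,
\qquad
\sum_{i,k}\ip{\h e'}{G_iHz_k}^2\le s^2 .
\end{equation}

Let $\theta=(\theta_{jk})$ be a unit vector, $v_j=\sum_k\theta_{jk}z_k$ and $w=c/\sqrt{5N}$. By \eqref{eq:basis},
\[
\E_x|M_1^\top w|^2=\sum_{j,k}\|GH_jz_k\|^2\le D,
\qquad
\E_x|M_1\theta|^2=5N\sum_i\Big\|G_i\sum_jH_jv_j\Big\|^2\le5N .
\]
So $\sum_{j,k}\theta_{jk}GH_jz_k$ is $(M_1,\sqrt{5D})$-tame. Likewise, for a unit vector $\theta=(\theta_{ik})$, $v_i=\sum_k\theta_{ik}z_k$ and $w=c'/\sqrt{5N'}$,
\[
\E_x|M_2^\top w|^2=\sum_{i,k}\|G_iHz_k\|^2\le D,
\qquad
\E_x|M_2\theta|^2=5N'\sum_j\Big\|\sum_iG_iH_jv_i\Big\|^2\le5N' .
\]
So $\sum_{i,k}\theta_{ik}G_iHz_k$ is $(M_2,\sqrt{5D})$-tame. Apply Lemma~\ref{lem:confidence} to $f$ and $g'$ and maximize over $\theta$. With $e'$ in place of $\h e'$, each sum in \eqref{eq:small} then has square root at most $36L\sqrt{D/m}/\beta$. With $\h e'-e'$ in place of $\h e'$, each has mean at most $4D/m$ by \eqref{eq:variance}. Markov's inequality and the triangle inequality give \eqref{eq:small}.

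Now let $R=GH\Pi_ZH^*G^*$, so that $0\preceq R\preceq I$ and $\|R\|_\HS^2\le D$. The vector $w=c\otimes c'/(5\sqrt{NN'})$ has $|w|\le1$, and
\[
w^\top M_3w=\sum_k\ip{\h e'}{GHz_k}\,GHz_k=R\h e' .
\]
By \eqref{eq:basis} and \eqref{eq:small},
\begin{align*}
\E_x|M_3^\top w|^2&=25NN'\sum_{i',j'}\Big\|GH_{j'}\sum_k\ip{\h e'}{G_{i'}Hz_k}z_k\Big\|^2\le25NN's^2,\\
\E_x|M_3w|^2&=25NN'\sum_{i,j}\Big\|G_iH\sum_k\ip{\h e'}{GH_jz_k}z_k\Big\|^2\le25NN's^2 .
\end{align*}
Thus $R\h e'$ is $(M_3,5s\sqrt{NN'})$-tame, and Lemma~\ref{lem:confidence} gives
\[
|\ip{f-g''}{R\h e'}|\le\frac{CL^2\sqrt{NN'D}}{\beta^2m}\le\zeta .
\]
Except with probability $\beta$, we also have $\|R(\h e'-e')\|\le\sqrt{4D/(\beta m)}\le\zeta/2$. Since $\|e'\|\le2$ and $\|f-g''\|\le2$, on stopping we get
\[
\ip{e'}{Re'}=\ip{g''-g'}{Re'}+\ip{f-g''}{R\h e'}+\ip{f-g''}{R(e'-\h e')}\le4\zeta .
\]
Hence $|\ip{e'}{GHz}|\le\|\Pi_ZH^*G^*e'\|\le2\sqrt\zeta$. As $\|e-e'\|\le\zeta$, claim (iii) follows. The failure probabilities add up to $8\beta$.
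\end{proof}

\begin{theorem}
\label{th:upper}
Let $\epsilon,\delta\in(0,1/2)$. There is an algorithm, running in time polynomial in $n$, $p^r$, $\kappa^r$, $1/\epsilon$ and $1/\delta$, that uses at most
\[
\Big(\frac{\kappa^r}{\epsilon\delta}\Big)^{C}\log^2p\,\cdot\,\min\big\{d,\ \sqrt{pd}+p^{r/2}\big\}
\]
labeled examples and has the following guarantee. For all base kernels, every distribution of labels and every $(d,\kappa)$-admissible $\mu$, with probability at least $1-\delta$ its output satisfies
\[
\|g-f\|^2\le4\kappa^r\dist(f,E_\mu)^2+\epsilon .
\]
\end{theorem}

\begin{proof}
If the minimum equals $d$, use the multiple kernel learning estimator of Appendix~\ref{app:mkl}. Otherwise $p\le d$, so $p\le\sqrt{pd}$. Run the procedure with $\zeta=(\epsilon/(34\kappa^{r+1}))^2$, $\beta=\delta/(8\lceil\zeta^{-2}\rceil)$ and $m$ as in Lemma~\ref{lem:round}. With probability at least $1-\delta$ that lemma holds in every round.

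By (i), a round that does not stop lowers $\|f-g\|^2$ by more than $\zeta^2$. This quantity starts at $\|f\|^2\le1$, so the procedure stops within $\lceil\zeta^{-2}\rceil$ rounds. By Lemma~\ref{lem:certificate}, (ii) and (iii), the output satisfies
\[
\|g-f\|^2-4\kappa^r\dist(f,E_\mu)^2\le10\kappa^2\zeta+24\kappa^{r+1}\sqrt\zeta\le\epsilon .
\]
At most $5m\lceil\zeta^{-2}\rceil$ labels are used, and $L\le C\kappa\log p$. Each step is linear algebra or a semidefinite program of polynomial size.
\end{proof}

The number of labels does not depend on the size of the pool. For fixed $r$ the running time stays polynomial when the relative eigengap is inverse polynomial. By comparison, the bound of \citet{cortes10} scales with the squared norm of $f$ in the reproducing space, which is of order $d$ for a kernel of unit trace. The bound of \citet{mohri} does not come with an efficient algorithm.

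\section{Lower bounds}
\label{sec:lower}

We now show that no term of \eqref{eq:law} can be improved, whatever form the predictor takes. Since exhaustive search needs only about $p$ labels, a computational assumption is required.

\paragraph{Assumption 1. Noisy XOR.}
For every $k\ge3$ and $a<k/2$ there is $\rho\in(0,1)$ with the following property. Let $s$ be uniform in $\{\pm1\}^\ell$. A \emph{clause} $c$ is uniform in $[\ell]^k$, its parity is $\chi_c=s_{c_1}\cdots s_{c_k}$, and its label is a random sign with mean $\rho\chi_c$. If a randomized polynomial-time algorithm receives $\ell^a$ independent labeled clauses and a fresh clause $c$, and outputs $t\in[-1,1]$, then $\E[t\chi_c]\le o(1)$ as $\ell\to\infty$.

\medskip
This is the prediction form of the standard conjecture that such labels cannot be distinguished from fair coins \citep{feige,alekhnovich,barak}. A successful predictor would give a distinguisher from one more labeled clause. The conjecture is supported by sum-of-squares lower bounds \citep{kothari}, and \citet{bresler} give a recent account.

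\begin{theorem}
\label{th:lower}
Suppose Assumption 1 holds. Fix $r\ge1$, a rational $\alpha>0$ and $\eta\in(0,1)$, and let $d=\lceil p^\alpha\rceil$. There are constants $\kappa,\epsilon>0$ such that no polynomial-time algorithm using at most $m^\star(p,d,r)^{1-\eta}$ labels achieves $\E\|g-f\|^2\le\epsilon$ on all instances with $p$ large. This holds even when $n=O(d)$, the labels are binary, and $f\in E_\mu$ for some $(d,\kappa)$-admissible $\mu$.
\end{theorem}

We have $m^\star\le2\max\{\min(d,\sqrt{pd}),\min(d,p^{r/2})\}$, and for $r\le2$ the first entry is the larger. As $\eta$ is arbitrary, it suffices to treat the first entry for all $r$ and the second for $r\ge3$. In this section and the next, $m$ is the total number of labels. In the lower bounds, predictions may be taken in $[-1,1]$, and implied constants depend on $r,\alpha,\eta$.

Both constructions specify kernels by the matrices of their operators. Take a graph on $U$ whose edges have colors in $[\ell]$ and weights $\omega$, equal to one unless stated otherwise. Define
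\[
K_{i,\pm}=\sum_{xx'\text{ of color }i}\omega_{xx'}(\one_x\pm\one_{x'})(\one_x\pm\one_{x'})^\top .
\]
Suppose $F_s\colon U\to\{\pm1\}$ satisfies $F_s(x)F_s(x')=s_i$ on every edge of color $i$, and let $S=\diag(F_s)$. Then $\sum_iK_{i,s_i}$ is the signless Laplacian of the graph conjugated by $S$. We add one kernel $K_0$ and put $K^s=K_0+\sum_iK_{i,s_i}$. The $2\ell+1$ base kernels do not depend on $s$. They can be repeated to bring their number to $p$.

\begin{proof}[Proof of Theorem~\ref{th:lower} for $m\le\min(d,\sqrt{pd})^{1-\eta}$]
Put $\ell=\lfloor(\min(p,d)-1)/2\rfloor$. Choose a constant $A$ with $d\le\ell^A$ for large $p$. Let $t=\lceil(A+1)/\eta\rceil$ and $a=A+t+1$, take an even $k>2a$, and let $\rho$ be given by Assumption 1.

\emph{The instance.} Take a simple $3$-regular expander \citep{hoory} and orient its edges. Each vertex $v$ owns $k$ \emph{slots} and carries the word $((v,1),\dots,(v,k))$. Replace each edge $v\to v'$ by a path of length $2k$. Along this path the word changes by erasing $(v,1)$, writing $(v',1)$, erasing $(v,2)$, and so on. Every word thus has at most one blank. Call a word \emph{full} if it has none. Call the resulting graph $\Gamma$, and add $r-1$ isolated points to obtain $U$. Choose the size of the expander so that $n\le d$ and $n=\Omega(d)$. At least a third of the points carry full words.

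Color the slots independently and uniformly from $[\ell]$. Each edge of $\Gamma$ takes the color of the slot that it erases or writes. Let $F_s(x)$ be the product of $s_i$ over the colors $i$ of the slots in the word of $x$, with $F_s=1$ at isolated points. With $K_0=\diag(6-2\deg x)$ we obtain $K^s=S(6I-\mathcal L)S$, where $\mathcal L$ is the graph Laplacian.

The second Laplacian eigenvalue of $\Gamma$ is $\Omega(k^{-2})$. Indeed, let a vector have Dirichlet energy $\mathcal E$ on $\Gamma$. By Cauchy--Schwarz along the paths, its restriction to the expander has energy at most $2k\mathcal E$. The restriction is therefore within squared Euclidean distance $O(k\mathcal E)$ of a constant. Applying Cauchy--Schwarz again puts the whole vector within $O(k^2\mathcal E)$ of that constant.

So $K^s$ has top eigenvalue $6$ with multiplicity $r$, a constant gap, and trace at most $6d$. Its weights are $(d,O(1))$-admissible. The target is $f=\rho F_s$ on $\Gamma$ and $f=0$ at the isolated points. It lies in the top eigenspace.

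\emph{The reduction.} Two nearby labeled points leak information about a few coordinates of $s$. We show that too few coordinates leak. Put $w=\lceil\ell^{1-\eta}\rceil$ and take a noisy XOR instance with $\ell-w$ variables and $(\ell-w)^a$ clauses. Since $k$ is even, negating the secret changes no parity. We may therefore toss the value of its first variable ourselves and treat it as known.

\begin{enumerate}
\item Draw the $m$ sample points, and draw a test point $x_0$ uniformly among the full words. Call one of these draws \emph{crowded} if it shares a slot with another draw. Abort if $x_0$ is crowded or if more than $w/k$ draws are crowded.

\item Color the slots of the crowded draws at random. Choose a set $W$ of $w$ colors containing all those used, and draw $s$ on $W$ uniformly. Generate the labels of the crowded draws and of isolated points directly. Identify the colors outside $W$ with the XOR variables.

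\item For each slot of each remaining draw, decide independently with probability $w/\ell$ that its color is in $W$, and in that case choose it uniformly from $W$. Let $I(x)$ be the set of positions of $x$ that are blank or colored from $W$. Abort if $I(x_0)\ne\emptyset$ or if some $|I(x)|>t$.

\item For each remaining sample point $x$, read unused XOR clauses until one has the first variable at every position of $I(x)$. Abort if the clauses run out. The other entries of this clause color the other slots of $x$. Its label, multiplied by a known sign, has mean $\rho F_s(x)$ and serves as the label of $x$.

\item Color $x_0$ by the test clause, and color all untouched slots at random. Run the learner and output $g(x_0)$.
\end{enumerate}

Each word shares a slot with $O(1)$ words. So $x_0$ is crowded with probability $O(m/d)=o(1)$, and the expected number of crowded draws is $O(m^2/d)=O(\ell^{1-2\eta})=o(w)$. Step 3 aborts with probability at most $kw/\ell+m2^k(w/\ell)^t=o(1)$. Step 4 needs at most $m\ell^t\le\ell^{a-1}$ clauses in expectation. Hence the reduction aborts with probability $o(1)$.

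Given the drawn points, these steps produce independent uniform colors, a uniform $s$ and independent label noise, unless they abort. The simulation is thus within $o(1)$ of the true experiment in total variation. Since $F_s(x_0)$ is the parity of the test clause, Assumption 1 gives $\E[g(x_0)F_s(x_0)]\le o(1)$. Therefore $\E\|g-f\|^2\ge\rho^2/3-o(1)$.
\end{proof}

The second construction stores the partial products of a parity along a path, in the manner of the history states of \citet{kitaev}. Fix $k\ge3$ and $j_0\le0$, and put $\ell=\lfloor(p-1)/2\rfloor$. Take $N=\lfloor d/(k+1)\rfloor$ \emph{rows}, each with an independent uniform clause $c$. A row is a path whose points are indexed by the \emph{levels} $j_0,\dots,k$. For $j\ge1$, the edge from level $j-1$ to level $j$ has color $c_j$, and $F_s=s_{c_1}\cdots s_{c_j}$ at level $j$. At levels $j\le0$ we put $F_s=1$, and the edges there are uncolored.

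\begin{lemma}
\label{lem:paths}
Suppose Assumption 1 holds and $m\le\min(d,p^{k/2})^{1-\eta}$. There is a constant $\gamma>0$ with the following property. Let $f=v_jF_s$ at level $j$, where the known numbers $v_j\in[-1,1]$ satisfy $|v_j|\le1/d$ for $0<j<k$ and $|v_k|\le\gamma$. Then every polynomial-time learner given $m$ binary labels has $\E[g(x_0)F_s(x_0)]\le o(1)$, for uniform $s$ and $x_0$ uniform at level $k$.
\end{lemma}

\begin{proof}
Let $\rho$ be given by Assumption 1 for $a=(1-\eta/2)k/2$, so that $m\le\ell^a$ for large $p$. Draw the sample points and $x_0$ first. With probability $1-o(1)$ the row of $x_0$ is not sampled. With probability at least $1-n(m/n)^{t+1}=1-o(1)$, no point is drawn more than $t=\lceil1/\eta\rceil$ times.

Labels at levels $j\le0$ do not depend on $s$. Labels at levels $0<j<k$ can be replaced by fair coins, at a cost of at most $m/d$ in total variation. Give a labeled XOR clause $(c,y)$ to each row whose last point is drawn. If that point is drawn $t'\le t$ times, let $P_\pm$ be the law of $t'$ independent signs of mean $\pm v_k$, and draw its labels from
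\[
\tfrac12(P_++P_-)+\tfrac y{2\rho}(P_+-P_-).
\]
This is a probability distribution when $\gamma$ is small enough in terms of $t$ and $\rho$. Its average over $y$ is $P_{\chi_c}$, as required. Give the test clause to the row of $x_0$ and random clauses to the other rows. Then $g(x_0)$ is a prediction of the test parity, and Assumption 1 applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} for $r\ge3$ and $m\le\min(d,p^{r/2})^{1-\eta}$]
Take $k=r$ and $j_0=1-k$. Let $J$ be the signless Laplacian of the whole path of levels, so that $0\preceq J\preceq4I$. Let $R$ be the coordinate projection onto the $k$ levels $j\le0$, and let $P$ be the projection onto constant vectors in $\mathbb R^N$. Let $K_0$ be the signless Laplacian of the uncolored edges plus $8P\otimes R$. Then
\[
K^s=S\,(I\otimes J+8P\otimes R)\,S .
\]
Its spectrum is that of $J+8R$ together with $N-1$ copies of that of $J$. By Weyl's inequalities, exactly $r$ eigenvalues lie in $[8,12]$ and the others are at most $4$. The trace is at most $4kN+8k\le8d$. So the weights are $(d,3r)$-admissible. The top-$r$ eigenspace consists of the functions $v_jF_s$ with $v\in V$, where $V$ is the top-$r$ eigenspace of $J+8R$.

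Since $\dim V=k$, some nonzero $v\in V$ has $v_1=\dots=v_{k-1}=0$. We claim that $v_k\ne0$. Otherwise the last nonzero coordinate of $v$ is at a level $j\le0$. Let $q$ be the monic polynomial of degree $k$ whose roots are the top $k$ eigenvalues, so that $q(J+8R)v=0$. The matrix $J+8R$ is tridiagonal with off-diagonal entries equal to one. So coordinate $j+k$ of $q(J+8R)v$ equals $v_j\ne0$, a contradiction.

Scale $v$ by a constant so that $v_k>0$ and Lemma~\ref{lem:paths} applies. Level $k$ holds a fraction $1/(2k)$ of the points, so $\E\|g-f\|^2\ge v_k^2/(2k)-o(1)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Our first observation is that the saving is due to the coupling. The next statement needs no computational assumption. Part (a) uses the familiar dimension argument against fixed features (see \citealp{kamath}).

\begin{proposition}
\label{prop:separation}
Let $r=1$ and $d=\lceil p^\alpha\rceil$, with $p$ large. There are base kernels on a pool of size $n=\Theta(d)$ and a random noiseless binary target, always in $E_\mu$ for some $(d,O(1))$-admissible $\mu$, such that:
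\begin{enumerate}
\item[(a)] a predictor in a $q$-dimensional space chosen without the labels has $\E\|g-f\|^2\ge1/4-q/n$;
\item[(b)] a predictor $\sum_{i\le m}\alpha_iK_\nu(x_i,\cdot)$, with arbitrary $\nu$ and $\alpha_i$, has $\|g-f\|^2\ge1-4m/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the expander instance with $f=F_s$, uniform $s$, and $k$ so large that $n\ell^{-k}\to0$. Each $K_\nu(x,\cdot)$ is supported on at most four points, which gives (b).

For (a), view $F_s(x)$ as a character of $s$. Two distinct full words give the same character with probability $O(1/\ell)$ if they share a slot, and $O(\ell^{-k})$ otherwise. So for some coloring, $n/4$ points have pairwise distinct characters. On these points the vector $F_s$ has identity second moment. Its expected squared Euclidean distance from any $q$-dimensional space independent of $s$ is therefore at least $n/4-q$.
\end{proof}

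With $q=m$, part (a) covers every kernel method whose kernel is built from the unlabeled data, including any unsupervised embedding followed by an SVM or ridge regression. Part (b) covers multiple kernel learning. Both need $\Omega(d)$ labels, while Theorem~\ref{th:upper} needs $\wt O(\sqrt{pd})$.

Next, two features of Theorem~\ref{th:upper} cannot be removed. It concerns the regression function and not only its sign, and it pays polynomially for the eigengap.

\begin{proposition}
\label{prop:necessary}
Suppose Assumption 1 holds, and let $r=1$, $d=\lceil p^\alpha\rceil$ and $\eta>0$. With $d^{1-\eta}$ labels, no polynomial-time learner achieves:
\begin{enumerate}
\item[(a)] excess classification error below some positive constant, even if $\sign h$ is a Bayes classifier for some nonzero $h\in E_\mu$ with $\min_x|h(x)|=\Omega(\|h\|)$ and $(d,O(1))$-admissible $\mu$;
\item[(b)] excess squared loss below some positive constant, even if $f\in E_\mu$ for a $(d,O(d^2))$-admissible $\mu$.
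\end{enumerate}
\end{proposition}

\begin{proof}
Use the path construction with $k\ge3$ so large that $p^{k/2}\ge d$.

(a) Take $j_0$ and $K^s$ as in the last proof of Section~\ref{sec:lower}. By the Perron--Frobenius theorem, the top eigenvalue of the fixed matrix $J+8R$ is simple, with a positive eigenvector $u$. So the weights are $(d,O(1))$-admissible in rank one, and $h=u_jF_s$ has the stated margin. Let $f=\gamma F_s$ at level $k$ and $f=0$ elsewhere. Then $\sign h$ is a Bayes classifier. By Lemma~\ref{lem:paths}, the excess error is at least $\gamma/(4k)-o(1)$.

(b) Take $j_0=0$ and $u=(1,1/d,\dots,1/d,1)$. Give weight $1/d$ to the first and last edge of each row, and let $J$ be the weighted signless Laplacian of a row. The matrix $\Theta=\diag(8-(Ju)_j/u_j)$ satisfies $\Theta\succeq4I$. With $R$ the projection onto level $0$, put $K_0=I\otimes\Theta-(I-P)\otimes R\succeq0$. Then $K^s$ has trace at most $8d$. Its spectrum is that of $J+\Theta$ together with copies of that of $J+\Theta-R$.

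At the vector $(u_j\phi_j)_j$, the quadratic form of $8I-J-\Theta$ equals $d^{-2}\sum_j(\phi_j-\phi_{j-1})^2$, and that of $R$ equals $\phi_0^2$. Also $\sum_ju_j^2(\phi_j-\phi_0)^2\le k^2\sum_j(\phi_j-\phi_{j-1})^2$. Hence $8$ is the top eigenvalue, with eigenfunction $u_jF_s$ and gap $\Omega(d^{-2})$. Apply Lemma~\ref{lem:paths} with $v=\gamma u$.
\end{proof}

Finally, the pool model is not a restriction when unlabeled data are plentiful.

\begin{proposition}
\label{prop:population}
Let the examples be drawn from an unknown distribution, with $K_k(x,x)\le1$. Suppose $\mu$, with $\sum_k\mu_k=1$, is admissible for the population integral operator, with gap at least $\Delta$, and that $f\in E_\mu$. Then the label bound $m$ of Theorem~\ref{th:upper} with $\delta=\epsilon$ and a larger $C$, together with ${\rm poly}(m,1/\Delta)$ unlabeled points, suffices to predict at a fresh point in polynomial time with expected excess loss $O(\epsilon)$.
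\end{proposition}

\begin{proof}
Form a pool of size $n$ from the labeled inputs, the unlabeled points and the query point, in random order. Let $\Sigma$ and $\h\Sigma$ be the population and pool covariance operators of $K_\mu$. Both $\|\h\Sigma-\Sigma\|_\HS$ and $|\tr\h\Sigma-\tr\Sigma|$ have mean square at most $1/n$. So with probability at least $1-2\epsilon$ both are at most $\theta=(n\epsilon)^{-1/2}$.

If $\theta\le\Delta/(4r)$, then $\mu$ is $(2d,3\kappa)$-admissible on the pool. The norm of $f$ in the reproducing space is at most $\Delta^{-1/2}$. By the Davis--Kahan theorem, $f$ is then within $2\theta\Delta^{-3/2}$ of the top eigenspace on the pool. Given the pool, the positions of the labeled points and the query are within total variation $(m+1)^2/n$ of independent uniform draws. Apply Theorem~\ref{th:upper} and take $n$ large.
\end{proof}

\section{Algorithm for the kernel weights}
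\label{sec:algorithm}

The procedure of Section~\ref{sec:upper} returns a predictor, which need not lie in any $E_\mu$. In applications one may want the embedding as well. We show how to obtain it when the responses span the eigenspace. In that case the term $p^{r/2}$ disappears.

Suppose each example carries $r$ responses in $[-1,1]$. Assume that their regression functions $f_1,\dots,f_r$ are orthogonal, have a known common norm $\theta$, and span $E_\mu$ for an admissible $\mu$. Indicators of $r$ balanced classes, as in spectral clustering, have $\theta^2=1/r$. One noiseless binary label has $r=\theta=1$.

Let $\Psi(B)$ be the matrix with entries $\theta^{-2}\ip{f_i}{Bf_j}$. Let $\h\Psi(B)$ be the symmetric part of the matrix with entries $\theta^{-2}\ip{\h f_i}{B\h f'_j}$, formed from two independent batches. Consider the semidefinite program
\begin{equation}
\label{eq:sdp}
\min_{B\in\cB}\ \tr(B-I)_+-\tr\h\Psi(B)
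\qquad\text{subject to}\qquad
\h\Psi(B)\succeq\big(1+\tfrac1{3\kappa}\big)I .
\end{equation}
The objective is a Ky Fan penalty minus the empirical alignment. A solution has the form $\h B=K_{\h\mu}$.

\begin{proposition}
For every $r$, with ${\rm poly}(\kappa/(\theta\epsilon\delta))\,(\sqrt{pd}+p)$ labels, a solution of \eqref{eq:sdp} satisfies $\|\Pi_{E_{\h\mu}}-\Pi_{E_\mu}\|_\HS^2\le\epsilon$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Write $\Pi=\Pi_{E_\mu}$, $\h\Pi=\Pi_{E_{\h\mu}}$ and $\xi=\sup_{B\in\cB}\|\h\Psi(B)-\Psi(B)\|$. We may assume $\epsilon\le1$. Apply Lemma~\ref{lem:alignment} to each entry and recall that $r\le\kappa$. The stated number of labels gives $\xi\le\epsilon/(16\kappa r)$ with probability at least $1-\delta$.

By \eqref{eq:b}, $B_*$ is then feasible. Also $\Psi(\h B)\succeq(1+\frac1{4\kappa})I$, so the top $r$ eigenvalues of $\h B$ are at least $1+\frac1{4\kappa}$. Up to an additive constant and an error of $r\xi$, the objective equals $\tr(B-I)_+-\tr[\Pi(B-I)]$, which vanishes at $B_*$. Hence
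\begin{align*}
2r\xi&\ge\tr(\h B-I)_+-\tr[\Pi(\h B-I)]\ge\tr[(I-\Pi)(\h B-I)_+]\\
&\ge\frac1{4\kappa}\tr[(I-\Pi)\h\Pi]=\frac1{8\kappa}\|\h\Pi-\Pi\|_\HS^2 .\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

In any fixed rank, coupled kernel PCA regression can be learned in polynomial time from about $\min\{d,\sqrt{pd}+p^{r/2}\}$ labels. The exponent is optimal if noisy XOR is hard, and for large $d$ it is polynomially better than what uncoupled kernel methods can attain. We have not optimized the powers of $\kappa^r$, $1/\epsilon$ and $1/\delta$, which are large. We also leave open whether kernel weights can be found efficiently from a single response when $r>1$.

\appendix

\section{Proof of Lemma~\ref{lem:basis}}

We maximize a determinant, as in optimal design \citep{kiefer}. Let $F_1,\dots,F_N$ be any basis. Consider the matrices $X\succeq0$ with
\[
\sum_{i,j}X_{ij}F_i^*F_j\preceq I,\qquad\sum_{i,j}X_{ij}F_iF_j^*\preceq I .
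\]
This convex set contains a positive definite matrix, and it is compact because the $F_i$ are independent. Compute a member $X_0$ whose determinant is at least half the maximum, and put $G_i=\sum_j(X_0^{1/2})_{ij}F_j$. Then $\sum_iG_i^*G_i\preceq I$ and $\sum_iG_iG_i^*\preceq I$, which is \eqref{eq:basis}.

If $\sum_j\alpha_jF_j$ is a contraction, then $\alpha\alpha^\top$ belongs to the set. Its coordinates in the new basis are $c=X_0^{-1/2}\alpha$. Therefore
\[
2\det X_0\ge\det\frac{NX_0+\alpha\alpha^\top}{N+1}=\Big(\frac N{N+1}\Big)^N\Big(1+\frac{|c|^2}N\Big)\det X_0 .
\]
Since $(N/(N+1))^N\ge1/3$, we get $|c|^2\le5N$. \qed

\section{Proof of Lemma~\ref{lem:confidence}}

Put $W_1=\E_xMM^\top+\sigma^2I$, $W_2=\E_xM^\top M+\sigma^2I$ and $\wt M=\sigma W_1^{-1/2}MW_2^{-1/2}$. Since $\sigma^2W_i^{-1}\preceq I$, we have $\E_x\wt M\wt M^\top\preceq I$ and $\E_x\wt M^\top\wt M\preceq I$.

Following the idea of \citet{minsker}, let $\overline M(x)$ be $\wt M(x)$ with its singular values above $\sqrt m$ set to zero. For unit vectors $u,v$, the singular value decomposition and Cauchy--Schwarz give $|u^\top(\wt M-\overline M)v|\le|\wt M^\top u|\,|\wt Mv|/\sqrt m$. Hence $\|\E_xf(\wt M-\overline M)\|\le1/\sqrt m$.

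We use the matrix Bernstein inequality \citep[Corollary 6.2.1]{tropp}. If a random $q_1\times q_2$ matrix $Y$ has $\|Y\|\le\tau$, $\|\E YY^\top\|\le1$ and $\|\E Y^\top Y\|\le1$, then the average of $m$ independent copies differs from $\E Y$ by at most $\sqrt{2L/m}+2\tau L/(3m)$ in expected operator norm. For $\h M=\frac1m\sum_iy_i\overline M(x_i)$ this gives $\E\|\h M-\E_xf\wt M\|\le4L/\sqrt m$. Define
\[
\cC(M,\sigma)=\Big\{g\colon\ \|\E_xg\wt M-\h M\|\le\frac{4L}{\beta\sqrt m}\Big\}.
\]
By Markov's inequality this set contains $f$ with probability at least $1-\beta$. If $h=w^\top Mw'$ is tame, then $|W_1^{1/2}w|^2\le2\sigma^2$ and $|W_2^{1/2}w'|^2\le2\sigma^2$. So, for $g_1,g_2$ in the set,
\[
|\ip{g_1-g_2}h|=\frac1\sigma\Big|(W_1^{1/2}w)^\top\E_x[(g_1-g_2)\wt M]\,W_2^{1/2}w'\Big|\le2\sigma\cdot\frac{8L}{\beta\sqrt m}.
\]
This proves the lemma. \qed

\section{Learning from $O(\kappa d\log(p/\delta)/\epsilon^2)$ labels}
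\label{app:mkl}

This is the usual multiple kernel learning bound, adapted to kernels with no bound on the diagonal. Discard zero kernels, and rescale so that $\tr K_k=1$ and $\sum_k\mu_k=1$. Admissibility gives $\lambda_r\ge1/(\kappa d)$. So $\Pi_{E_\mu}f=K_\mu\alpha$ for some $\alpha$ with $\ip\alpha{K_\mu\alpha}\le\kappa d$. Taking $v_k=\mu_kK_k^{1/2}\alpha$ and using Cauchy--Schwarz, we see that $\Pi_{E_\mu}f$ has the form
\[
h=\sum_kK_k^{1/2}v_k\qquad\text{with}\qquad\sum_k\|v_k\|\le\sqrt{\kappa d}.
\]

By \eqref{eq:variance}, one batch estimates $K_k^{1/2}f$ within $4/\sqrt m$ with probability at least $3/4$. Take $O(\log(p/\delta))$ batches. For each $k$, keep an estimate $t_k$ that is within $8/\sqrt m$ of more than half of the estimates. With probability at least $1-\delta$, every $t_k$ is within $12/\sqrt m$ of $K_k^{1/2}f$.

Now minimize $\|h\|^2-2\sum_k\ip{v_k}{t_k}$ under the constraint above. This convex objective is uniformly within $24\sqrt{\kappa d/m}$ of $\|h-f\|^2-\|f\|^2$. The minimizer, clipped to $[-1,1]$, therefore has squared error at most $\dist(f,E_\mu)^2+48\sqrt{\kappa d/m}$. Take $m=\lceil48^2\kappa d/\epsilon^2\rceil$. \qed

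\end{document}
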